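# The Eigenvector Overlaps of One Sign Vector Determine the Parisi Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B=A+\theta uu^*$ be a Wigner matrix with a subcritical rank-one deformation. Haddadi and Amini found that the planted vector $u$ spreads over the eigenvectors of $B$ according to the generating function of the Chebyshev polynomials. We ask what replaces this law for a vector that is fitted to $B$. We prove that all sign vectors that nearly maximize $\sigma^*B\sigma$ share one explicit profile, for every subGaussian law of the entries. A corresponding profile exists for Gibbs samples at every temperature, outside a set of exponentially small mass. The law can be inverted, so a single vector gives a consistent estimate of the whole Parisi order parameter. Throughout the spin glass phase, the top $cN$ eigenvectors carry a fraction of order $c^{1/6}$ of the vector's energy.

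**Index Terms.** Wigner matrix, eigenvector, Chebyshev polynomial, Sherrington–Kirkpatrick model, Parisi measure, universality.

## I. Introduction

Let $A$ be an $N\times N$ Wigner matrix, let $u$ be a random unit vector, and write
$$B=A+\theta uu^*=\sum_{i=1}^N\lambda_iv_iv_i^*,\qquad \lambda_1\ge\dots\ge\lambda_N .$$
For $\theta<1$ no single eigenvector is macroscopically correlated with $u$. Haddadi and Amini [1] observed that the energy of $u$ still leans toward the top of the spectrum. Its density with respect to the semicircle law $\mu_{\rm sc}$ is
$$p(x;\theta)=\frac1{1-\theta x+\theta^2}=\sum_{k\ge0}\theta^kf_k(x),\tag{1}$$
where the Chebyshev polynomials $f_k(x)=U_k(x/2)$ are orthonormal for $\mu_{\rm sc}$. We call such a density a *profile*.

An observer does not hold $u$, only a vector fitted to $B$. A least-squares fit by a binary signal maximizes
$$H(\sigma)=\tfrac12\sigma^*B\sigma,\qquad\sigma\in\{-1,1\}^N .$$
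For Gaussian $A$ and $\theta=0$ this is the Sherrington–Kirkpatrick (SK) Hamiltonian. It has exponentially many nearly orthogonal near-maximizers [2], and the value of $H$ fixes only the first moment of their profiles. *Do they all have the same profile? If so, what does it remember, in the way that (1) remembers $\theta$?*

We show that they do, and that the profile remembers the entire Parisi order parameter $\gamma_\beta$. Here $\beta$ is the inverse temperature, and $\beta=\infty$ stands for maximization. The profile is
$$p_\beta(x)=\int_0^1K\big(x;\chi_\beta(q)\big)\,dq,\qquad \chi_\beta(q)=\int_q^1\gamma_\beta(s)\,ds,\tag{2}$$
where the kernel is a derivative of (1):
$$K(x;t)=\frac{\partial}{\partial t}\big[t\,p(x;t)\big]=\frac{1-t^2}{(1-tx+t^2)^2}.$$

Section II gives the model and the earlier results. Section III states the new ones, and the appendices contain the proofs.

## II. Prior Art

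We take $A=W/\sqrt N$ real symmetric, and assume:

(i) the entries $W_{ij}$, $i\le j$, are independent, centered and uniformly subGaussian;

(ii) $\mathbb EW_{ij}^2=1$ for $i<j$;

(iii) $0\le\theta<1$, and $u$ is uniform on the unit sphere and independent of $A$.

The spectrum of $B$ then follows $\mu_{\rm sc}$, and $\|B\|\le3$ with probability tending to one (w.h.p.). The GOE is the Gaussian case with $\mathbb EW_{ii}^2=2$.

For $\beta<\infty$, let $G_\beta$ be the probability measure on $\{-1,1\}^N$ proportional to $e^{\beta H}$, and put $F_N(U)=\frac1{\beta N}\log\sum_\sigma e^{\beta U(\sigma)}$. For $\beta=\infty$ put $F_N(U)=\max U/N$.

Let $\mathcal U_\beta$ be the set of integrable, nondecreasing, right-continuous $\gamma:[0,1)\to[0,\beta]$. Let $\omega_\beta(x)=\beta^{-1}\log2\cosh\beta x$ and $\omega_\infty(x)=|x|$. With $Z$ a Brownian motion and $\alpha$ a progressively measurable control, define
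$$\Phi_{\beta,\gamma}(t,x)=\sup_{|\alpha|\le1}\mathbb E\Big[\omega_\beta\Big(x+Z_1-Z_t+\int_t^1\gamma\alpha\Big)-\frac12\int_t^1\gamma\alpha^2\Big].\tag{3}$$
This function solves $\Phi_t+\frac12(\Phi_{xx}+\gamma\Phi_x^2)=0$. The Parisi functional is
$$\Pi_\beta(\gamma)=\Phi_{\beta,\gamma}(0,0)-\tfrac12e(\gamma),\qquad e(\gamma)=\int_0^1t\gamma(t)\,dt .$$

**Theorem 1** ([2], [7]–[11]). *Let $B$ be GOE and $0<\beta\le\infty$. Then $F_N(H)\to F_\beta:=\min_{\mathcal U_\beta}\Pi_\beta$ in $L^1$, and the minimizer $\gamma_\beta$ is unique. For $\beta<\infty$, we have $\frac{d}{d\beta}(\beta F_\beta)=e(\gamma_\beta)$ and $\gamma_\beta>0$ on $(0,1)$. For $\beta\le1$, $\gamma_\beta\equiv\beta$.*

For finite $\beta$, $\gamma_\beta/\beta$ is the distribution function of the Parisi measure. Write $e_\beta=e(\gamma_\beta)$ and $\Phi=\Phi_{\beta,\gamma_\beta}$, and let $dY_t=\gamma_\beta(t)\Phi_x(t,Y_t)dt+dZ_t$ with $Y_0=0$. The next theorem rests on recent preprints.

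**Theorem 2** ([12] with [10] for $\beta<\infty$; [13], [14] for $\beta=\infty$). *For $1<\beta\le\infty$ there is $q_\beta\in(0,1]$, with $q_\infty=1$, such that $\gamma_\beta$ is continuous and strictly increasing on $[0,q_\beta)$ and equals $\beta$ on $[q_\beta,1)$. Moreover $\mathbb E\,\Phi_x(t,Y_t)^2=t$ for $t<q_\beta$.*

An array $(R_{ll'})$ satisfies the Ghirlanda–Guerra (GG) identities if, for every $n\ge 2$, the conditional law of $R_{1,n+1}$ given $(R_{ll'})_{l,l'\le n}$ is $\frac1n\mathrm{Law}(R_{12})+\frac1n\sum_{l=2}^n\delta_{R_{1l}}$.

**Theorem 3** ([15, Chs. 1–3]). *Let $R$ be a bounded, positive semidefinite, weakly exchangeable array with constant diagonal that satisfies the GG identities. Then $R_{12}\ge0$ and $R_{23}\ge\min(R_{12},R_{13})$ almost surely.*

*Suppose also that $R$ is the limit in law of $(\sigma^{l*}\sigma^{l'}/N)$, where the $\sigma^l$ are independent samples from random measures $\langle\cdot\rangle$ on $\{-1,1\}^N$. Then, for $b>0$ and an independent standard Gaussian vector $z$,*
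$$\tfrac1b\,\mathbb E\log\big\langle2\cosh(b\,z^*\sigma/\sqrt N)\big\rangle\to\Phi_{b,\gamma}(0,0),\qquad\gamma(q)=b\,\mathbb P(R_{12}\le q).$$

In physics the overlaps $\langle v_i,\sigma\rangle$ are called staggered spins. Sompolinsky [3] (see also [4]) argued that the spin glass does not condense on any eigenvector. Mézard and Parisi [5] argued that the thermal average of $\langle v_i,\sigma\rangle^2$ is self-averaging, and computed it. The equilibrium profile and its dependence on the order parameter should therefore be regarded as their predictions. We know of no proof of them, and of no earlier statement covering all near-maximizers or all Wigner matrices.

On the rigorous side, the free energy with orthogonally invariant couplings was found at high temperature in [16], and at all temperatures in the preprint [17]. That class contains polynomials of a GOE matrix, so differentiating the formula of [17] might give another route to Lemma 10 below. We do not use it, and it does not cover non-Gaussian Wigner matrices. Our proof borrows the cavity idea of Aizenman, Sims and Starr [18], Panchenko's synchronization argument [19], and Lindeberg's method in the form of [20].

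## III. Main Results

The energy distribution of a sign vector is the probability measure
$$\nu_\sigma=\frac1N\sum_{i=1}^N\langle v_i,\sigma\rangle^2\,\delta_{\lambda_i}.$$
Fix $\beta\in(0,\infty]$. We call a set $\mathcal E\subset\{-1,1\}^N$, depending on $B$, **negligible** if there is $\kappa>0$ such that w.h.p.

- $G_\beta(\mathcal E)\le e^{-\kappa N}$, when $\beta<\infty$;
- $\mathcal E$ contains no $\sigma$ with $H(\sigma)\ge\max H-\kappa N$, when $\beta=\infty$.

A finite union of negligible sets is negligible. Assumptions (i)–(iii) are in force throughout.

**Theorem 4.** *The function $p_\beta$ in (2) is a probability density with respect to $\mu_{\rm sc}$. For every continuous $f$ and every $\eta>0$, all $\sigma$ outside a negligible set satisfy*
$$\Big|\int f\,d\nu_\sigma-\int f\,p_\beta\,d\mu_{\rm sc}\Big|\le\eta .$$
*The Chebyshev moments of the limit are*
$$\int f_k\,p_\beta\,d\mu_{\rm sc}=(k+1)\int_0^1\chi_\beta(q)^k\,dq .\tag{4}$$

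*Proof.* See Appendix A.

**Remark 5.** For $\beta\le1$ we have $\chi_\beta(q)=\beta(1-q)$, and (2) reduces to $p(x;\beta)$. A Gibbs sample then imitates a signal planted with strength $\beta$. At every $\beta$ the profile increases with $x$, because $K$ does. At $\beta=\infty$ the theorem applies to the output of any asymptotically optimal algorithm, however it selects among the near-maximizers.

Let $\mathcal C$ be the set of concave nonincreasing functions $\chi:[0,1)\to[0,1]$. Given $(B,\sigma)$, let $\hat\chi$ be any minimizer over $\mathcal C$ of
$$\sum_{k\ge1}2^{-k}\min\Big\{1,\ \Big|\frac{\sigma^*f_k(B)\sigma}N-(k+1)\int_0^1\chi^k\Big|\Big\},\tag{5}$$
and put $\hat\gamma=-\hat\chi'$.

**Theorem 6.** *For every $\eta>0$, all $\sigma$ outside a negligible set satisfy $\|\hat\gamma-\gamma_\beta\|_{L^1}\le\eta$.*

*Proof.* See Appendix B.

**Remark 7.** The estimator uses one matrix and one vector. It does not use $\beta$, $\theta$ or the law of the entries. The usual description of the Parisi measure needs pairs of samples and an average over matrices. At zero temperature, Theorem 6 recovers $\gamma_\infty$ from any single near-maximizer.

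For $0<c<1$ define $x_c$ by $\mu_{\rm sc}[x_c,2]=c$, and put $\mathcal P_\beta(c)=\int_{x_c}^2p_\beta\,d\mu_{\rm sc}$.

**Theorem 8.** *For every $\eta>0$, all $\sigma$ outside a negligible set satisfy*
$$\Big|\frac1N\sum_{i\le cN}\langle v_i,\sigma\rangle^2-\mathcal P_\beta(c)\Big|\le\eta .$$
*If $1<\beta\le\infty$, then $r_\beta=\lim_{q\downarrow0}\gamma_\beta(q)/q$ lies in $(0,\infty)$, and*
$$p_\beta(x)\sim\frac{\pi}{4\sqrt{r_\beta}}\,(2-x)^{-5/4}\quad(x\uparrow2),\qquad \mathcal P_\beta(c)\sim\frac1{\sqrt{r_\beta}}\Big(\frac{3\pi c}2\Big)^{1/6}\quad(c\downarrow0).$$

*Proof.* See Appendix C.

**Remark 9.** Under (1) the top $cN$ eigenvectors carry energy of order $c$ for $\theta<1$, and of order $c^{1/3}$ for $\theta=1$. A vector fitted to pure noise is thus more concentrated at the edge than a critical signal. It is nevertheless asymptotically orthogonal to the top $o(N)$ eigenvectors. Setting $c=1/N$ formally gives Sompolinsky's predicted scale $N^{-1/6}$, tested numerically in [6]. We do not prove that single-eigenvector statement, since we let $N\to\infty$ first.

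## Appendix A. Proof of Theorem 4

For $\gamma\in\mathcal U_\infty$ put $m_k(\gamma)=(k+1)\int_0^1(\int_q^1\gamma)^k\,dq$. Note that $m_1(\gamma)=2e(\gamma)$.

**Lemma 10.** *Let $B=A$ be GOE, $k\ge1$ and $V(\sigma)=\sigma^*f_k(A)\sigma$. As $\epsilon\to0$ from either side,*
$$\limsup_{N\to\infty}\mathbb EF_N(H+\epsilon V)\le F_\beta+\epsilon\,m_k(\gamma_\beta)+o(\epsilon).$$

*Proof.* See Appendix D.

The Gaussian Poincaré inequality gives $\operatorname{Var}F_N(H+\epsilon V)=O(1/N)$. Let $\mathcal E^\pm=\{\pm(V/N-m_k(\gamma_\beta))>\eta\}$, and take a small $\epsilon$ of the same sign. The free energy of $H$ restricted to $\mathcal E^\pm$ is at most
$$F_N(H+\epsilon V)-\epsilon\,m_k(\gamma_\beta)-|\epsilon|\eta\le F_\beta-|\epsilon|\eta/2\quad\text{w.h.p.}$$
So both sets are negligible.

Since $\|A\|\to2$ and $|f_k|\le k+1$ on $[-2,2]$, it follows that $\int\chi_\beta^k\le1$ for all $k$. Hence $\chi_\beta\le1$. By Theorems 1 and 2, $\gamma_\beta>0$ on $(0,1)$, so $\chi_\beta(q)<1$ for $q>0$. For $0\le t<1$ we have $K(\cdot\,;t)=\sum_k(k+1)t^kf_k\ge0$. Orthonormality and Fubini's theorem give (4), including total mass one. Polynomial approximation on $[-3,3]$ now proves the theorem for the GOE.

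Next let $A$ be GOE and $\theta<1$. The likelihood ratio of $B$ with respect to the GOE has second moment $\mathbb E\exp(N\theta^2\langle u,u'\rangle^2/2)$, where $u'$ is an independent copy of $u$. This is at most $(1-\theta^2)^{-1/2}$, because the even moments of $\sqrt N\langle u,u'\rangle$ are at most the Gaussian ones. By Cauchy–Schwarz, every event that holds w.h.p. for the GOE holds w.h.p. for $B$. This transfers the theorem, and also the convergence $F_N(H)\to F_\beta$ in probability.

**Lemma 11.** *Fix $\theta<1$, $k\ge 1$ and $a\in\mathbb R$. Suppose that the sets $\{|\sigma^*B^k\sigma/N-a|>\eta\}$, $\eta>0$, are negligible when $A$ is GOE. Then they are negligible under (i)–(iii).*

*Proof.* See Appendix E.

Lemma 11 and polynomial approximation complete the proof. ∎

## Appendix B. Proof of Theorem 6

By Helly's theorem $\mathcal C$ is compact in $L^1$, and $\chi\mapsto(\int\chi^k)_{k\ge1}$ is continuous on it. This map is also injective. The moments determine the distribution of $\chi$ under Lebesgue measure, and a continuous nonincreasing function is determined by its distribution. The inverse map is therefore continuous.

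By Theorem 4, the value of (5) at $\chi_\beta\in\mathcal C$ is below any given $\delta$ outside a negligible set. The same then holds at $\hat\chi$, so $\hat\chi$ is as close to $\chi_\beta$ in $L^1$ as we wish.

Finally, suppose $\chi_n\to\chi_\beta$ in $\mathcal C$. Concavity and monotonicity give $\chi_n(0)\to\chi_\beta(0)$ and $-\chi_n'\to\gamma_\beta$ almost everywhere. Since $\int(-\chi_n')\le\chi_n(0)\to\int\gamma_\beta$, the lemmas of Fatou and Scheffé give convergence of the derivatives in $L^1$. ∎

## Appendix C. Proof of Theorem 8

The eigenvalue quantiles converge to those of $\mu_{\rm sc}$, and $p_\beta\mu_{\rm sc}$ has no atoms. The first claim follows by applying Theorem 4 to continuous upper and lower approximations of $1_{[x_c,\infty)}$.

**Lemma 12.** *For $1<\beta\le\infty$ we have $\chi_\beta(0)=1$ and $\gamma_\beta(q)\sim r_\beta q$ as $q\downarrow0$, with $0<r_\beta<\infty$. Moreover $F_\infty=e_\infty$.*

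*Proof.* See Appendix F.

Put $a=r_\beta/2$. Then $1-\chi_\beta(q)\sim aq^2$, and $(1-\chi_\beta(q))/q^2$ is bounded away from $0$ and $\infty$ on $(0,1]$. For $0<y<1$,
$$K(2-y;\chi_\beta(q))=\frac{1-\chi_\beta^2}{((1-\chi_\beta)^2+\chi_\beta y)^2}\le\frac{Cq^2}{(q^4+y)^2}.$$
Substitute $q=(y/a^2)^{1/4}s$. By dominated convergence,
$$y^{5/4}p_\beta(2-y)\to\frac2{\sqrt a}\int_0^\infty\frac{s^2\,ds}{(1+s^4)^2}=\frac2{\sqrt a}\cdot\frac{\pi\sqrt2}{16}=\frac\pi{4\sqrt{r_\beta}}.$$
The semicircle density at $2-y$ is asymptotic to $\sqrt y/\pi$. With $y=2-x_c$ we obtain $c\sim\frac2{3\pi}y^{3/2}$ and $\mathcal P_\beta(c)\sim y^{1/4}/\sqrt{r_\beta}$. ∎

## Appendix D. Proof of Lemma 10

We attach $j$ extra spins to the system and sum them out. Let $z_1,z_2,\dots$ be independent standard Gaussian vectors. For $0<b<\infty$ and $0\le j\le N$, let $\langle\cdot\rangle_j$ be the average with weights $e^{\mathcal H_j}$, where
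$$\mathcal H_j=b(H+\epsilon V)+\sum_{i\le j}\log2\cosh\big(b\,z_i^*\sigma/\sqrt N\big)+h^x(\sigma).$$
The small perturbation $h^x$ is constructed in Appendix G. It depends on $A$, on auxiliary Gaussian variables, and on an independent random parameter $x$. With $x$ held fixed, put
$$D_j=\frac1b\mathbb E\log\big\langle2\cosh(b\,z_{j+1}^*\sigma/\sqrt N)\big\rangle_j,\qquad E_j=\frac{\mathbb E\langle H\rangle_j}N,\qquad V_j=\frac{\mathbb E\langle V\rangle_j}N.$$

**Lemma 13.** *One can choose $h^x$ with $\sup_x\mathbb E\max|h^x|=o(N)$, and constants $\epsilon_0,C>0$ depending only on $k$, with the following property. For fixed $b$ and $|\epsilon|\le\epsilon_0$, the distance from $(D_j,E_j,V_j)$ to*
$$\mathcal K=\big\{(\Phi_{b,\gamma}(0,0),e,v):\ \gamma\in\mathcal U_b,\ |e-e(\gamma)|\le C|\epsilon|,\ |v-m_k(\gamma)|\le C|\epsilon|\big\}$$
*tends to zero in probability over $x$, uniformly in $j\le N$.*

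*Proof.* See Appendix G.

**Lemma 14.** *For every $\eta>0$ there are $\delta,\Lambda>0$ such that every $\gamma\in\mathcal U_\beta$ with $|e(\gamma)-e_\beta|\le\delta$ satisfies*
$$|m_k(\gamma)-m_k(\gamma_\beta)|\le\eta+\Lambda\big(\Pi_\beta(\gamma)-F_\beta\big).$$

*Proof.* See Appendix H.

Take $b=\beta$ if $\beta<\infty$, and $b=\epsilon^{-2}$ if $\beta=\infty$. Put $m=m_k(\gamma_\beta)$ and $a=F_\beta+e_\beta/2$. Fix $\eta>0$ and take $\Lambda$ from Lemma 14. Since $|V_j|\le\mathbb E\|f_k(A)\|$, there is a constant $C_0$, independent of $\epsilon$, with $|V_j-m|\le C_0-1$. Put
$$J=\lfloor 2C_0\Lambda|\epsilon|N/\eta\rfloor.$$
In the rest of this appendix, $o(\cdot)$ refers to $N\to\infty$ followed by $\epsilon\to0$, uniformly in $j\le J$ and in $x$.

Let $\mathcal F(t)=tF_{\beta t}$. By Theorem 1 and Lemma 12, $\mathcal F$ is differentiable at $1$, with $\mathcal F'(1)=e_\beta$. Locally uniformly in $t>0$,
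$$\lim_N\frac1{bN}\mathbb E\log\sum_\sigma e^{btH}=\mathcal F(t)+O(\epsilon^2).\tag{6}$$

*Step 1: the energy.* The matrix with rows $z_1,\dots,z_j$ has expected norm at most $2\sqrt N$. Hence
$$\frac{\mathbb E\max|\mathcal H_j-bH|}{bN}\le C|\epsilon|+\frac{j\log2}{bN}+2\sqrt{j/N}+o(1)=o(1).$$
So the convex function $t\mapsto\frac1{bN}\mathbb E\log\sum e^{\mathcal H_j+(t-1)bH}$ equals $\mathcal F(t)+o(1)$. Its derivative at $1$ is $E_j$, and therefore $E_j=e_\beta+o(1)$.

*Step 2: a wrong value of $V_j$ forces a large increment.* Consider $(D,e,v)\in\mathcal K$ with $e=e_\beta+o(1)$, and its associated $\gamma$. Since $\omega_b\ge\omega_\beta$,
$$D\ge\Phi_{\beta,\gamma}(0,0)=\Pi_\beta(\gamma)+e_\beta/2+o(1).$$
Lemma 14 gives $|v-m|\le\eta+\Lambda(D-a)+o(1)$. For fixed $b$ the quantities $D_j,V_j$ are bounded, so Lemma 13 lets us average over $x$. Denoting this average by a bar,
$$|\bar V_j-m|\le\eta+\Lambda(\bar D_j-a)+o(1).\tag{7}$$

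*Step 3: a bound on the total growth.* Let $\Psi_j(\epsilon)=\frac1{bN}\mathbb E\log\sum e^{\mathcal H_j}$, averaged over $x$. Let $\Psi_j(0)$ be the same quantity without the term $\epsilon V$, at the same $b$.

In $\Psi_j(0)$, drop $h^x$ and write each $2\cosh$ as a sum over one new spin. Adding independent centered Gaussian couplings among the new spins can only increase the expectation, by Jensen's inequality. The result is a GOE system of size $N+j$ with couplings multiplied by $t=\sqrt{1+j/N}$. By (6),
$$\Psi_j(0)\le t^2\mathcal F(t)+o(\epsilon)=F_\beta+aj/N+o(\epsilon).\tag{8}$$

*Step 4: conclusion.* Put $y_j=\Psi_j(\epsilon)-F_\beta-aj/N-\epsilon m$, so that $N(y_{j+1}-y_j)=\bar D_j-a$. Convexity gives $\Psi_j(\epsilon)\le\Psi_j(0)+\epsilon\bar V_j$. With (8), this yields $y_j\le|\epsilon||\bar V_j-m|+o(\epsilon)$. Using (7), for small $\epsilon$, large $N$ and all $j\le J$,
$$y_j\le C_0|\epsilon|,\qquad y_j\le|\epsilon|\big(2\eta+\Lambda N(y_{j+1}-y_j)\big).$$
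Suppose $y_0\ge3\eta|\epsilon|$. By induction, the second inequality gives $y_{j+1}-y_j\ge\eta/(\Lambda N)$ for all $j<J$. Then $y_J\ge J\eta/(\Lambda N)>C_0|\epsilon|$, which contradicts the first.

So $y_0<3\eta|\epsilon|$. Since $\limsup_N\mathbb EF_N(H+\epsilon V)\le\limsup_N\Psi_0(\epsilon)$ and $\eta$ is arbitrary, the lemma follows. ∎

## Appendix E. Proof of Lemma 11

Call a function $U(\sigma;B)$ *regular* if its first three derivatives in each entry $B_{ij}=B_{ji}$ are bounded uniformly in $N,\sigma,B$. For such $U$ and finite $\beta$, the $r$th derivative of $F_N(U)$ in $W_{ij}$ is $O(N^{-1-r/2})$, for $1\le r\le3$.

Condition on $u$ and replace the entries by GOE entries one at a time. Use Taylor's formula to third order off the diagonal and to first order on it. For smooth $\varphi$ with bounded derivatives, $\mathbb E\varphi(F_N(U))$ changes by $o(1)$ in total. This extends to $\beta=\infty$, since the free energy at inverse temperature $b$ is within $(\log2)/b$ of the maximum. In particular $F_N(H)\to F_\beta$ in probability under (i)–(iii).

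The function $\sigma^*B^k\sigma$ is not regular, because $B^r\sigma$ can have large coordinates. We first show that these matter only on a negligible set.

### A. The entropy vanishes at zero temperature

For the GOE Gibbs measure at inverse temperature $b$, integration by parts gives
$$\frac b2\Big(1-\frac1{N^2}\sum_{i,j}\mathbb E\langle\sigma_i\sigma_j\rangle^2\Big)=\frac{\mathbb E\langle H\rangle}N\le1+o(1).$$
A sign with mean $s$ has entropy at most $\sqrt{1-s^2}$. For each $j$, the vector $\sigma$ is determined by $\sigma_j$ and the products $\sigma_i\sigma_j$. So the entropy of $G_b$ is at most $\log2+\frac1N\sum_{i,j}(1-\langle\sigma_i\sigma_j\rangle^2)^{1/2}$. The log-partition function is at most this entropy plus $b\max H$. Jensen's inequality now gives
$$b(F_b-F_\infty)\le\sqrt{2/b}.\tag{9}$$

### B. The vectors $B^r\sigma$ do not localize

We claim that for each $\eta>0$ there is $\delta>0$ such that, outside a negligible set,
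$$\|P_SB^r\sigma\|\le\eta\sqrt N\qquad\text{for all }r\le k,\ |S|\le\delta N.\tag{10}$$
Here $P_S$ is the coordinate projection on $S$.

Work on the event $\|B\|\le3$. Put $Q=I-P_S$ and $w^r=(QBQ)^rQ\sigma$. Then $P_Sw^r=0$ and
$$B^{r+1}\sigma-w^{r+1}=B(B^r\sigma-w^r)+P_SAw^r+\theta\,(u^*w^r)P_Su.$$
Also $\|\sigma-w^0\|\le\sqrt{\delta N}$, and w.h.p. $\max_S\|P_Su\|^2\le\sqrt{\delta N}\,\|u\|_4^2\le2\sqrt\delta$. It therefore suffices to show that, for each $\eta'>0$ and all small $\delta$, the set
$$\mathcal E=\{\sigma:\ \|P_SAw^r\|^2>\eta'N\text{ for some }r<k,\ |S|\le\delta N\}$$
is negligible.

Fix $S$ and condition on $u$ and $QAQ$, with $\|QBQ\|\le3$. For each $\sigma$, the coordinates of $P_SAw^r$ are independent and uniformly subGaussian. Thus
$$\mathbb P(\|P_SAw^r\|^2>\eta'N)\le2^{\delta N}e^{-c\eta'N},$$
where $c>0$ depends only on $k$ and the subGaussian constant.

The Gibbs measure of $QBQ$ is fixed by the conditioning. Its Hamiltonian differs from $H$ by at most $3\sqrt\delta N$, so $G_b$ has density at most $e^{6b\sqrt\delta N}$ with respect to it. A union bound over $S$ and $r$, followed by Markov's inequality, gives $G_b(\mathcal E)\le e^{-c\eta'N/2}$ w.h.p., once $\delta$ is small in terms of $b$ and $\eta'$.

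This proves the claim for finite $\beta$. For $\beta=\infty$, use (9) to choose $b$ with $b(F_b-F_\infty)<c\eta'/4$. Then w.h.p.
$$\max_{\mathcal E}H/N\le F_b-\frac{c\eta'}{2b}+o(1)\le F_\infty-\frac{c\eta'}{4b}+o(1).$$

### C. A regular substitute

Let $T(s)=M\tanh(s/M)$ act on coordinates, and put $y^0=\sigma$ and $y^{r+1}=T(By^r)$. We have
$$\|B^{r+1}\sigma-y^{r+1}\|\le\|B^{r+1}\sigma-T(B^{r+1}\sigma)\|+3\|B^r\sigma-y^r\|.$$
For $r\le k$, at most $\delta N$ coordinates of $B^r\sigma$ exceed $3^k/\sqrt\delta$ in absolute value, and (10) controls these. On the others, $T$ tends uniformly to the identity as $M\to\infty$. So for any $\eta>0$ and all large $M$, we have $|\sigma^*B^k\sigma-\sigma^*y^k|\le\eta N$ outside a negligible set. Fix one $M$ that works for both ensembles.

Let $\zeta^0=\sigma$, let $\zeta^1,\dots,\zeta^k$ range over $(\tau\mathbb Z\cap[-M,M])^N$, and define
$$\tilde V(\sigma)=\frac1L\log\sum_\zeta e^{L(\sigma^*\zeta^k-\lambda\Delta(\zeta))},\qquad\Delta(\zeta)=\sum_{r<k}\|\zeta^{r+1}-T(B\zeta^r)\|^2.$$
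An entry of $B$ affects at most $2k$ scalar terms of $\Delta$, each with bounded derivatives. Hence $\tilde V$ is regular. When $\|B\|\le3$ we have three bounds:

- Since $\|\zeta^k-y^k\|\le C_k\sqrt\Delta$, every $\zeta$ satisfies $\sigma^*\zeta^k-\lambda\Delta\le\sigma^*y^k+C_k^2N/(4\lambda)$.
- Rounding the $y^r$ to the grid gives a $\zeta$ with $\sigma^*\zeta^k-\lambda\Delta\ge\sigma^*y^k-(\tau+16k\lambda\tau^2)N$.
- $\tilde V$ exceeds the maximum over $\zeta$ by at most $kN\log(2M/\tau+1)/L$.

Choosing $\lambda$, $\tau$ and $L$ in this order, we obtain $|\tilde V-\sigma^*y^k|\le\eta N$ for every $\sigma$.

Take a smooth $\psi:\mathbb R\to[-1,0]$ that equals $-1$ within $3\eta$ of $a$ and vanishes beyond $4\eta$. The function $U=H+N\psi(\tilde V/N)$ is regular. In the Gaussian case $\{|\tilde V/N-a|>3\eta\}$ is negligible, so $F_N(U)\le F_\beta-\kappa$ w.h.p. for some $\kappa>0$. The replacement argument gives the same bound, with $\kappa/2$, under (i)–(iii). Hence $\{|\tilde V/N-a|>4\eta\}$ is negligible, and so is $\{|\sigma^*B^k\sigma/N-a|>6\eta\}$. ∎

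## Appendix F. Proof of Lemma 12

Write $\gamma=\gamma_\beta$. We use the following facts from [9], [10] and [2, Sec. 2]. The function $\Phi$ is even and convex in $x$. Its spatial derivatives are bounded and continuous on each strip $t\le t_0<1$, and up to $t=1$ if $\beta<\infty$. The optimal control for $\Phi(0,0)$ is $M_t=\Phi_x(t,Y_t)$. Along $Y$,
$$dM=\Phi_{xx}\,dZ,\qquad d\Phi_{xx}=-\gamma\Phi_{xx}^2\,dt+\Phi_{xxx}\,dZ.\tag{11}$$
By Theorem 2, $\mathbb E\Phi_{xx}^2=1$ for $t<q_\beta$. In particular $\Phi_{xx}(0,0)=1$.

*The value $\chi_\beta(0)$.* For $\beta<\infty$ we have $\Phi_{xx}(1,Y_1)=\beta(1-M_1^2)$. Taking expectations in (11),
$$1=\beta(1-\mathbb EM_1^2)+\int_0^{q_\beta}\gamma+\beta(\mathbb EM_1^2-q_\beta)=\chi_\beta(0).$$

For $\beta=\infty$, (11) gives $\mathbb E\Phi_{xx}(t,Y_t)=1-\int_0^t\gamma$. The martingale limit $M_1$ is a sign, because $|M_1|\le1$ and $\mathbb EM_1^2=1$. With $\operatorname{sgn}0=1$, it follows that
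$$\mathbb P(M_1\ne\operatorname{sgn}M_t)=\tfrac12\mathbb E(1-|M_t|)\le\tfrac12(1-t).$$
By Hölder's inequality,
$$\int_t^1\mathbb E\Phi_{xx}\,ds=\mathbb E\big[(M_1-\operatorname{sgn}M_t)(Z_1-Z_t)\big]=O\big((1-t)^{5/4}\big).$$
Dividing by $1-t$ and letting $t\to1$ gives $\int_0^1\gamma=1$. Thus $\mathbb E\Phi_{xx}(t,Y_t)=\chi_\infty(t)$.

*The value $F_\infty$.* The convex functions $\Phi(t,\cdot)$ tend uniformly to $|\cdot|$ as $t\to1$, so $M_1Y_1=|Y_1|$. Hence $\mathbb E|Y_1|=\int t\gamma+\int\chi_\infty=2e_\infty$. By (3), $F_\infty=2e_\infty-\frac12e_\infty-\frac12e_\infty=e_\infty$.

*The slope.* Applying Itô's formula to $\Phi_{xx}^2$, as in [10], gives $2\gamma(t)\,\mathbb E\Phi_{xx}^3=\mathbb E\Phi_{xxx}^2$ for $t<q_\beta$. Since $\Phi_{xxx}$ is odd and $Y_t=Z_t+O(t)$, we get $\gamma(t)/t\to\frac12\Phi_{xxxx}(0,0)^2$. It remains to show that this limit is nonzero.

The function $w=\Phi_{xxx}$ vanishes at $x=0$ and solves
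$$w_t+\tfrac12w_{xx}+\gamma\Phi_xw_x+3\gamma\Phi_{xx}w=0.$$
For a step coefficient and terminal value $\omega_b$ with $b<\infty$, the maximum principle gives $w\le0$ on $x\ge0$, since $\omega_b'''\le0$ there. Concavity of $\Phi_x$ on $[0,\infty)$ survives uniform approximation of $\Phi$, so the same sign holds in our case.

Extend $\gamma$ by zero to negative times. It is continuous near $t=0$, so $w$ is a classical solution there. At no such time does $w$ vanish identically, since $\Phi_x$ is bounded and nonconstant. The strong maximum principle gives $w<0$ for $x>0$, and Hopf's boundary lemma gives $w_x(0,0)<0$. ∎

## Appendix G. Proof of Lemma 13

### A. The perturbation

Take the Bernstein basis of degree $2k$ on $[-4,4]$. Compose it with a smooth Lipschitz map $\mathbb R\to[-3.5,3.5]$ that is the identity on $[-3,3]$. This gives smooth Lipschitz functions $\phi_0,\dots,\phi_{2k}$ that are bounded away from zero and sum to one. On $[-3,3]$ they span the polynomials of degree at most $2k$.

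For independent samples $\sigma^1,\sigma^2,\dots$ from $\langle\cdot\rangle=\langle\cdot\rangle_j$, write
$$X^f_{ll'}=\sigma^{l*}f(A)\sigma^{l'}/N,\qquad R_{ll'}=X^1_{ll'},\qquad\vec X_{ll'}=(X^{\phi_s}_{ll'})_{s}.$$

Enumerate the pairs $(\psi_\iota,p_\iota)$ in which $p_\iota\ge1$ is an integer and $\psi_\iota$ is a nonzero combination of the $\phi_s$ with rational coefficients in $[0,1]$. Let $T_\iota$ be independent standard Gaussian tensors of order $p_\iota$. Define
$$h^x(\sigma)=N^{3/4}\sum_sx_s\frac{\sigma^*\phi_s(A)\sigma}N+N^{3/8}\sum_\iota c_\iota x_\iota\Big\langle T_\iota,\Big(\frac{\psi_\iota(A)^{1/2}\sigma}{\sqrt N}\Big)^{\otimes p_\iota}\Big\rangle,$$
where all the parameters $x_s,x_\iota$ are independent and uniform on $[1,2]$.

The injective norm of $T_\iota$ is $O(p_\iota\sqrt N)$ in $L^2$. A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm. So we can choose $c_\iota>0$ decreasing so fast that
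$$\max_\sigma|h^x|+\max_\sigma\|\nabla_Ah^x\|_F=O(N^{7/8})\quad\text{in }L^2,\tag{12}$$
uniformly over parameters in $[0,3]$.

Let $U$ be the term of $h^x$ that multiplies one parameter. Let $g$ be the log-partition function, viewed as a convex function of that parameter. On $[0,3]$ we have $\mathbb Eg'=O(N^{3/4})$, by integration by parts in the case of the tensor terms. The Poincaré inequality gives $\operatorname{Var}g=O(N)$. Consequently
$$\int_1^2\mathbb E\langle(U-\langle U\rangle)^2\rangle=\int_1^2\mathbb Eg''=O(N^{3/4}).$$
Comparing $g'$ with difference quotients of step $y\le1$ also gives
$$\int_1^2\mathbb E|g'-\mathbb Eg'|=O(yN^{3/4}+\sqrt N/y).$$
Take $y=N^{-1/8}$. On average over $x$, and uniformly in $j$, we obtain
$$N^{-3/4}\,\mathbb E\big\langle|U-\mathbb E\langle U\rangle|\big\rangle\to0.\tag{13}$$

If the lemma failed, there would be a sequence $(N,j,x)$ along which (13) holds for every $U$ while $(D_j,E_j,V_j)$ stays away from $\mathcal K$. Pass to a subsequence on which the array $\vec X$ converges in law. We show that $(D_j,E_j,V_j)$ then converges to a point of $\mathcal K$.

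### B. Synchronization

This step follows [19]. By (13), the limiting diagonal $\vec X_{11}$ is deterministic. Let $U$ be a tensor term, put $C_{ll'}=(X_{ll'}^{\psi_\iota})^{p_\iota}$, and let $\Xi$ be a continuous function of $(\vec X_{ll'})_{l,l'\le n}$. Integration by parts in $T_\iota$ gives
$$N^{-3/4}\,\mathbb E\langle\Xi\,U(\sigma^1)\rangle=x_\iota c_\iota^2\,\mathbb E\Big\langle\Xi\Big(\sum_{l\le n}C_{1l}-nC_{1,n+1}\Big)\Big\rangle.$$
Compare this with the case $\Xi=1$, using (13). The diagonal terms cancel, and in the limit
$$n\,\mathbb E\,\Xi\,C_{1,n+1}=\mathbb E\,\Xi\;\mathbb EC_{12}+\sum_{l=2}^n\mathbb E\,\Xi\,C_{1l}.$$
These powers of linear forms, together with the constants, span all polynomials. Hence the vector-valued array $\vec X$ satisfies the GG identities, and Theorem 3 applies to each coordinate and each sum of coordinates.

Suppose that two points in the support of $\vec X_{12}$ were incomparable coordinatewise. By the identities with $n=2$, there would be coordinates $X,X'$ such that $X_{12}<X_{13}$ and $X'_{12}>X'_{13}$ with positive probability. Theorem 3 forces $X_{23}=X_{12}$ and $X'_{23}=X'_{13}$ on that event. This violates Theorem 3 for $X+X'$.

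The support is therefore a chain, and it lies between $0$ and $\vec X_{11}$. The coordinates sum to $R$, so along the chain each is a nondecreasing 1-Lipschitz function of $R$. Extend these functions by linear interpolation from $\mathcal S=\operatorname{supp}R_{12}\cup\{0,1\}$ to $[0,1]$.

The event $\|A\|>3$ contributes $o(1)$ to every moment. So for each polynomial $f$ of degree at most $2k$, the limit satisfies
$$X^f_{ll'}=\xi_f(R_{ll'})\quad\text{for all }l,l',\qquad\xi_f(0)=0,\qquad \xi_1(q)=q.$$
The Lipschitz constant of $\xi_f$ is bounded in terms of $f$ and $k$ alone. In particular the bound does not depend on $b$.

Put $\gamma(q)=b\,\mathbb P(R_{12}\le q)$ and $\chi(q)=\int_q^1\gamma$. Theorem 3 gives $D_j\to\Phi_{b,\gamma}(0,0)$.

### C. A product formula

For Lipschitz functions $\xi,\zeta$ on $[0,1]$ that vanish at $0$, define
$$\hat\xi(q)=\int_q^1\gamma\,\xi',\qquad(\xi\star\zeta)(q)=\int_0^q(\xi'\hat\zeta+\hat\xi\zeta').$$
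This is the product of Parisi matrices familiar from the replica method. We claim that
$$b\,\mathbb E\big[\xi(1)\zeta(R_{12})+\xi(R_{12})\zeta(1)-2\xi(R_{13})\zeta(R_{23})\,\big|\,R_{12}\big]=(\xi\star\zeta)(R_{12}),\tag{14}$$
$$b\,\mathbb E\big[\xi(1)\zeta(1)-\xi(R_{12})\zeta(R_{12})\big]=(\xi\star\zeta)(1).\tag{15}$$

First evaluate the left sides for $\xi=1_{(s,1]}$ and $\zeta=1_{(t,1]}$, with $s\le t<1$. On the event $R_{23}>t$, Theorem 3 shows that $R_{13}>s$ exactly when $R_{12}>s$. The GG identities give
$$2\,\mathbb P(R_{23}>t\mid R_{12})=\mathbb P(R_{12}>t)+1\{R_{12}>t\}.$$
So the left sides equal $\gamma(t)1\{R_{12}>s\}$ and $\gamma(t)$. The case $s>t$ is symmetric. Integrating against $\xi'(s)\zeta'(t)\,ds\,dt$ proves the claim.

By (14), (15) and continuity, the values of $\xi\star\zeta$ on $\mathcal S$ depend only on the values of $\xi$ and $\zeta$ on $\mathcal S$. From the definition,
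$$\|(\xi\star\zeta)'\|_\infty\le2\chi(0)\,\|\xi'\|_\infty\|\zeta'\|_\infty.\tag{16}$$

### D. The Chebyshev recurrence

The generating function (1) satisfies $p(y;t)-p(y';t)=t(y-y')\,p(y;t)\,p(y';t)$. Comparing coefficients, the derivative of $f_l(A)$ in a symmetric direction $M$ is
$$\partial_Mf_l(A)=\sum_{r+s=l-1}f_r(A)\,M\,f_s(A).\tag{17}$$

Fix $0\le l<k$ and a continuous $\varphi$. We integrate by parts in the explicit factor $A$ of
$$\mathbb E\big\langle\varphi(R_{12})\,\sigma^{1*}Af_l(A)\sigma^2\big\rangle/N.$$
By (17), the derivative of $f_l(A)$ contributes the factor
$$\sum_{r+s=l-1}\Big(\frac{\operatorname{Tr}f_r(A)}N\,X^{f_s}_{12}+\frac1NX^{f_rf_s}_{12}\Big)=X^{f_{l-1}}_{12}+o(1).$$
Here $f_{-1}=0$, and we used $\operatorname{Tr}f_r(A)/N\to\delta_{r0}$ in $L^2$. Moving this term to the left produces $Af_l(A)-f_{l-1}(A)=f_{l+1}(A)$.

The derivative of the two Gibbs weights contributes $d(\sigma^1)+d(\sigma^2)-2d(\sigma^3)$. Here $d=N^{-1}\partial_M\mathcal H_j$, with $M=(\sigma^1w^*+w\sigma^{1*})/N$ and $w=f_l(A)\sigma^2$. By (12) and (17), up to an error that vanishes in $L^1$,
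$$d(\sigma^n)=b\,R_{1n}X^{f_l}_{n2}+2b\epsilon\sum_{r+s=k-1}X^{f_r}_{1n}X^{f_sf_l}_{n2}.$$

Pass to the limit and apply (14). Then repeat the computation with a single sample in both positions, and apply (15). Together these give
$$\xi_{f_{l+1}}=\xi_1\star\xi_{f_l}+2\epsilon\sum_{r+s=k-1}\xi_{f_r}\star\xi_{f_sf_l}\qquad\text{on }\mathcal S.$$

On all of $[0,1]$ define $y_0=\xi_1$ and
$$y_{l+1}=\xi_1\star y_l+2\epsilon\sum_{r+s=k-1}\xi_{f_r}\star\xi_{f_sf_l}.$$
By induction, $y_l=\xi_{f_l}$ on $\mathcal S$. In particular $2E_j\to y_1(1)$ and $V_j\to y_k(1)$.

We first bound $\chi(0)$. By (16) and the concavity of $\chi$,
$$2\ge y_1(1)\ge2\int_0^1\chi-C|\epsilon|\chi(0)\ge(1-C|\epsilon|)\,\chi(0).$$
So $\chi(0)\le3$ for $|\epsilon|\le\epsilon_0$, whatever the value of $b$.

If $\zeta'=(l+1)\chi^l$, then $\hat\zeta=\chi^{l+1}$, and hence $(\xi_1\star\zeta)'=(l+2)\chi^{l+1}$. Induction with (16) now gives
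$$\|y_l'-(l+1)\chi^l\|_\infty\le C|\epsilon|\qquad(l\le k),$$
where $C$ depends only on $k$. Integrating over $[0,1]$ for $l=1$ and $l=k$ shows that the limit of $(D_j,E_j,V_j)$ lies in $\mathcal K$. ∎

## Appendix H. Proof of Lemma 14

Suppose the claim fails for $\delta=1/n$ and $\Lambda=n$, at some $\gamma_n$. By monotonicity $\int\gamma_n\le2e(\gamma_n)$, so $m_k(\gamma_n)$ is bounded. It follows that $\Pi_\beta(\gamma_n)\to F_\beta$. We show that $\gamma_n\to\gamma_\beta$ in $L^1$ along a subsequence, which contradicts $|m_k(\gamma_n)-m_k(\gamma_\beta)|>\eta$.

Since $\gamma_n(t)\le C/(1-t)$, Helly's theorem and Fatou's lemma give an almost everywhere subsequential limit $\gamma\in\mathcal U_\beta$. If $\beta<\infty$, the convergence holds in $L^1$. By (3), $\Pi_\beta$ is continuous in $L^1$, so uniqueness of the minimizer gives $\gamma=\gamma_\beta$.

For $\beta=\infty$ we use a cancellation from [11]. Follow a given control $\alpha$ up to time $s<1$. Afterwards use the constant control equal to the sign of the position at time $s$. Then (3) gives
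$$\Pi_\infty(\gamma_n)\ge\mathbb E\Big[\Big|Z_s+\int_0^s\gamma_n\alpha\Big|-\frac12\int_0^s\gamma_n(\alpha^2+t)\,dt\Big]+\frac12\int_s^1(1-t)\gamma_n\,dt.$$
Drop the last term. Let $n\to\infty$, then $s\to1$, and take the supremum over $\alpha$. This gives $F_\infty\ge\Pi_\infty(\gamma)$, so $\gamma=\gamma_\infty$.

Since $e(\gamma_n)\to e(\gamma_\infty)$, Scheffé's lemma gives $t\gamma_n\to t\gamma_\infty$ in $L^1$. The $\gamma_n$ are uniformly bounded near zero, so $\gamma_n\to\gamma_\infty$ in $L^1$. ∎
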